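# Discretization of Polyhedral M-convex Functions

Claude

*Autonomous unpublished manuscript*

A discrete M-convex function with bounded effective domain extends to a polyhedral M-convex function. We ask about the way back: can a polyhedral M-convex function be replaced by a discrete one so that, under every linear perturbation, the minimizers move by a bounded amount? For bounded domains in at most three variables, an error of $5/2$ suffices. From four variables on no constant suffices: for $N\ge16$, the error can be $\sqrt N/64$ or more on a domain contained in $[-N,N]^n$. The same construction shows that the failure of discrete M-convexity under scaling cannot be repaired within bounded error, even for the factor two. For functions that are finite on a hyperplane and have integer slopes whose components differ by at most $R$, the error is at most $2nR$. For each fixed $n\ge9$, this is optimal up to a factor $O(\log^2R)$.

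*Key Words:* discrete convex analysis, M-convex function, L-convex function, scaling, proximity, rounding

## 1. INTRODUCTION

M-convex and L-convex functions on the integer lattice [8, 9] account for the tractability of many nonlinear combinatorial problems. Murota and Shioura [10] carried both notions over to polyhedral convex functions of real variables.

Let $V$ be a set of $n$ elements. A polyhedral convex function $f:\mathbf R^V\to\mathbf R\cup\{+\infty\}$ with nonempty effective domain is *M-convex* if the following holds.

**(M-EXC)** For $x,y\in\operatorname{dom}f$ and $u$ with $x(u)>y(u)$, there is $v$ with $x(v)<y(v)$ such that, for all sufficiently small $\alpha\ge0$,
$$f(x)+f(y)\ge f(x-\alpha(\chi_u-\chi_v))+f(y+\alpha(\chi_u-\chi_v)).$$

A polyhedral convex function $g$ with nonempty effective domain is *L-convex* if it has the following two properties.

**(LF1)** $g(p)+g(q)\ge g(p\wedge q)+g(p\vee q)$ for all $p,q$.

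**(LF2)** For some $r\in\mathbf R$, $g(p+\lambda\mathbf 1)=g(p)+\lambda r$ for all $p,\lambda$.

We write $\mathcal M$ and $\mathcal L$ for these classes. The discrete classes $\mathcal M[\mathbf Z]$ and $\mathcal L[\mathbf Z]$ consist of the functions $\mathbf Z^V\to\mathbf R\cup\{+\infty\}$ with nonempty effective domain that satisfy the same axioms with $\alpha=1$ and $\lambda\in\mathbf Z$.

The convex closure of a discrete M-convex function with bounded domain belongs to $\mathcal M$ [10, Theorem 6.9]. Let $\mathcal M^{\mathbf Z}$ be the set of members of $\mathcal M$ that are convex closures of discrete M-convex functions. We study how well $\mathcal M^{\mathbf Z}$ approximates $\mathcal M$.

Put $f[-p](x)=f(x)-\langle p,x\rangle$, and define
$$\operatorname{dist}(f,f')=\sup_{p\in\mathbf R^V}d_H\bigl(\arg\min f[-p],\ \arg\min f'[-p]\bigr),\qquad
\operatorname{err}(f)=\inf_{f'\in\mathcal M^{\mathbf Z}}\operatorname{dist}(f,f').$$
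Here $d_H$ is the Hausdorff distance in the $\ell_\infty$-norm. It is $0$ for two empty sets and $+\infty$ if exactly one set is empty. Our question is the following.

*Is the discretization error $\operatorname{err}(f)$ bounded in terms of $n$ alone?*

In economic terms, $\arg\min f[-p]$ is a supply or demand set at the prices $p$. The question is then whether substitutes among divisible goods can be imitated by substitutes among indivisible goods, up to a bounded number of units and at all prices at once. See [4] for a comparison of the two models.

Several known results suggest a positive answer.

- An L-convex function stays L-convex when restricted to $\alpha\mathbf Z^V$, and a proximity theorem controls its minimizers [9, Theorem 7.18].
- Proximity theorems also hold for M-convex functions, both for scaling [5] and for continuous relaxation [7].
- Scaling preserves discrete M-convexity when $n\le3$; see [6, Section 1].

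For $n\ge4$, the function $F(2x)$ need not be M-convex when $F$ is ([9, Note 6.18], [6, Example 1.1]). The scaling algorithms of [11, 12] are designed around this difficulty. The counterexample, however, excludes only one candidate, namely the restriction itself. We know of no earlier lower bound that applies to all discrete M-convex approximations.

We prove the following.

- If $n\le3$ and $\operatorname{dom}f$ is bounded, then $\operatorname{err}(f)\le5/2$ (Theorem 3.1).
- If $n\ge4$ and $N\ge16$, some $f\in\mathcal M$ with $\operatorname{dom}f\subseteq[-N,N]^V$ has $\operatorname{err}(f)\ge\sqrt N/64$ (Theorem 3.2). An error of this order can already be forced in passing from $\mathbf Z^V$ to $2\mathbf Z^V$ (Theorem 3.3).
- For the conjugates of discrete L-convex functions whose domains satisfy $|p(u)-p(v)|\le R$, the worst error is at most $2nR$. It is $\Omega(R/\log^2R)$ for each fixed $n\ge9$ (Theorems 4.1 and 4.2).

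The lower bounds are the main results. The upper bounds adapt familiar arguments, namely the scaling property for $n\le3$ and the addition of a strictly submodular quadratic before rounding (see, e.g., [3, Lemma 10.10] for set functions). We do not determine the exact order of the error in terms of $N$; see Remark 4.6.

Both lower bounds start from one observation. A monotone integer-valued function that stays within $C$ of a constant changes its value only $O(C)$ times. Hence a good approximation satisfies exact linear identities somewhere, and we construct functions for which these identities force a large error. The second construction contains a doubling configuration in the style of von Staudt. Configurations of this kind were used for tropical lines in [1], and a related universality theorem for three-way tables appears in [2].

Section 2 translates the problem into one about L-convex functions. Section 3 treats bounded effective domains, and Section 4 treats bounded integer slopes.

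## 2. DISTANCE AND CONJUGACY

### 2.1. Definitions and Notation

The characteristic vector of $X\subseteq V$ is $\chi_X$, and $x(X)=\sum_{v\in X}x(v)$. The conjugate of $f$ is $f^\bullet(p)=\sup_x\{\langle p,x\rangle-f(x)\}$, and a bar denotes convex closure. The term *$C$-Lipschitz* always refers to the $\ell_1$-norm. For a positive integer $R$, put
$$D_R=\{p\in\mathbf R^V\mid |p(u)-p(v)|\le R\ \ (u,v\in V)\}.$$

We write $\Delta_vg(p)=g(p+\chi_v)-g(p)$. A finite-valued function on a product of integer intervals is submodular if and only if $\Delta_u\Delta_vg\le0$ for all $u\ne v$ [13].

Take $q_0\in\mathbf Z^V$ and an ordering $v_1,\dots,v_n$ of $V$, and put $q_i=q_{i-1}+\chi_{v_i}$. We call $\operatorname{conv}\{q_0,\dots,q_n\}+\mathbf R\mathbf 1$ an *alcove*.

### 2.2. Review of Known Results

We use the following facts. Theorem numbers in this list refer to [10].

**(A)** Conjugation is a bijection between $\mathcal M$ and $\mathcal L$. For $f\in\mathcal M$, the set $\arg\min f[-p]=\partial f^\bullet(p)$ is nonempty exactly when $p\in\operatorname{dom}f^\bullet$. Its support function is then the directional derivative of $f^\bullet$ at $p$ (Theorems 4.4, 4.5, 5.1).

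**(B)** A polyhedral convex function with nonempty domain is M-convex if and only if all nonempty minimizer sets of its linear perturbations are base polyhedra. It is L-convex if and only if all these sets are defined by inequalities of the form $p(v)-p(u)\le\gamma$ (Theorems 3.3, 3.23, 5.2, 5.3).

**(C)** If $g\in\mathcal L[\mathbf Z]$ and $\operatorname{dom}g\subseteq D_R$, then $\bar g\in\mathcal L$, and $\bar g$ is the linear interpolation of $g$ on alcoves and their faces (Theorems 6.7, 6.10). On an alcove in $\operatorname{dom}\bar g$, the $v_i$-component of $\nabla\bar g$ is therefore $g(q_i)-g(q_{i-1})$.

**(D)** If $F\in\mathcal M[\mathbf Z]$, then $\bar F=F$ on $\mathbf Z^V$, and $\bar F(x)$ can be computed from the integer points of the smallest integral box containing $x$. If $\operatorname{dom}F$ is bounded, then $\bar F\in\mathcal M$ (Theorems 6.5, 6.9).

**(E)** If $g\in\mathcal L[\mathbf Z]$ is integer-valued, then $\bar g^\bullet$ is the convex closure of an integer-valued member of $\mathcal M[\mathbf Z]$ (Theorem 6.14).

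**(F)** The restriction of $f\in\mathcal M$ to a box meeting $\operatorname{dom}f$ belongs to $\mathcal M$ (Theorem 4.18).

### 2.3. Fundamental Properties

**LEMMA 2.1.** *For $f,f'\in\mathcal M$, we have $\operatorname{dist}(f,f')\le C$ if and only if $f^\bullet$ and $f'^\bullet$ have the same effective domain and their difference is $C$-Lipschitz on it.*

*Proof.* Two nonempty polyhedra are within Hausdorff distance $C$ if and only if the support function of each is at most that of the other plus $C\|\cdot\|_1$. By (A), the support functions in question are the directional derivatives of the conjugates. Integration along segments gives one implication, and differentiation gives the other. ∎

Call $h\in\mathcal L$ *even* if $\operatorname{dom}h$ has nonempty interior and $\nabla h(p)\in2\mathbf Z^V$ wherever $h$ is differentiable. For $g\in\mathcal L[\mathbf Z]$, say that $h$ is *$C$-close to $g$* if $\operatorname{dom}h\supseteq\operatorname{dom}\bar g$ and $h-\bar g$ is $C$-Lipschitz on $\operatorname{dom}\bar g$.

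**LEMMA 2.2.** *Let $g\in\mathcal L[\mathbf Z]$ be such that $\operatorname{dom}\bar g$ has nonempty interior. Suppose that an even function can be $C$-close to $g$ only if $C\ge c$. Then $\operatorname{err}(f)\ge c/2$ for every $f\in\mathcal M$ with $f^\bullet=\bar g/2$ on $\operatorname{dom}\bar g$.*

*Proof.* Let $f'\in\mathcal M^{\mathbf Z}$ and $\operatorname{dist}(f,f')\le C$. By (D), a unique minimizer of $f'[-p]$ is an integer point. By (A) and Lemma 2.1, the function $2f'^\bullet$ is therefore even and $2C$-close to $g$. ∎

The next lemma is a variant of [10, Lemma 4.28].

**LEMMA 2.3.** *Let $h\in\mathcal L$, $\emptyset\ne X\subsetneq V$ and $\alpha\ge0$. If $\min_X(q-p)\ge\max_{V\setminus X}(q-p)$, then*
$$h(p+\alpha\chi_X)+h(q)\le h(p)+h(q+\alpha\chi_X).\tag{1}$$
*In particular, $h'(p;\chi_X)\le h'(q;\chi_X)$ for such points $p,q$ in the interior of $\operatorname{dom}h$.*

*Proof.* We may assume that the right-hand side is finite. By (LF2) we may also assume that $q\ge p$ on $X$ and $q\le p$ on $V\setminus X$. Put $s=p\wedge q=p\wedge(q+\alpha\chi_X)$, which lies in $\operatorname{dom}h$. Apply (LF1) to the pairs $(s+\alpha\mathbf 1,\,q+\alpha\chi_X)$ and $(p,\,s+\alpha\chi_X)$. With (LF2), this gives
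$$h(s)+h(q+\alpha\chi_X)\ge h(s+\alpha\chi_X)+h(q),$$
$$h(p)+h(s+\alpha\chi_X)\ge h(s)+h(p+\alpha\chi_X).$$
All terms are finite, and the sum of these inequalities is (1). ∎

**LEMMA 2.4.** *Let $h\in\mathcal L$, let $1,2,3$ be distinct elements of $V$, and put $z(p)=h'(p;\chi_1+\chi_2)$. Suppose that the points $P(a,b)=p_0+a\chi_1-b\chi_3$, for $a_0\le a\le a_1$ and $b_0\le b\le b_1$, lie in the interior of $\operatorname{dom}h$. Then $z(P(a,b))$ is nondecreasing in $a$ and in $b$. If $z(P(a_0,b_0))=z(P(a_1,b_1))$, then*
$$h(P(a_1,b_1))-h(P(a_1,b_0))-h(P(a_0,b_1))+h(P(a_0,b_0))=0.\tag{2}$$

*Proof.* Monotonicity follows from Lemma 2.3 with $X=\{1,2\}$. Under the last hypothesis, $z$ is thus constant on the rectangle.

Fix $a$ and a sufficiently small $\varepsilon>0$. From each of $P(a,b_0)$ and $P(a,b_1)$, make the step $\varepsilon\chi_1$ and then the step $\varepsilon\chi_2$. The total increment of $h$ is $\varepsilon z$ in both cases. By (LF1), each of the two increments on the path from $P(a,b_1)$ is at least the corresponding increment on the path from $P(a,b_0)$. Hence corresponding increments are equal. The piecewise-linear functions $h(P(\cdot,b_0))$ and $h(P(\cdot,b_1))$ therefore have the same right derivative, which gives (2). ∎

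## 3. FUNCTIONS WITH BOUNDED EFFECTIVE DOMAIN

### 3.1. Bounds on the Discretization Error

For bounded domains, the answer to our question changes between three and four variables.

**THEOREM 3.1.** *If $n\le3$, then $\operatorname{err}(f)\le5/2$ for every $f\in\mathcal M$ with bounded effective domain.*

**THEOREM 3.2.** *If $n\ge4$ and $N\ge16$, there is $f\in\mathcal M$ with $\operatorname{dom}f\subseteq[-N,N]^V$ and $\operatorname{err}(f)\ge\sqrt N/64$.*

The obstruction is already present between the lattices $\mathbf Z^V$ and $2\mathbf Z^V$.

**THEOREM 3.3.** *Let $n\ge4$ and let $k\ge2$ be even. There is an integer-valued $F\in\mathcal M[\mathbf Z]$ with $\operatorname{dom}F\subseteq[-8k^2,8k^2]^V$ such that*
$$\operatorname{dist}\bigl(\bar F,\ f'(\cdot/2)\bigr)\ge k/8\qquad\text{for all }f'\in\mathcal M^{\mathbf Z}.$$

### 3.2. Proofs

*Proof of Theorem 3.1.* We first show that, for $x,y\in\operatorname{dom}f$,
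$$f(x)+f(y)\ge f(x-\chi_u+\chi_v)+f(y+\chi_u-\chi_v)\tag{3}$$
whenever $x(u)-y(u)\ge1$ and $y(v)-x(v)\ge1$.

By adding variables fixed at zero and relabeling, we may assume that $V=\{1,2,3\}$, $u=1$ and $v=3$. Put
$$h(q)=f\bigl(y+(q_1-q_2,\ q_2-q_3,\ q_3-q_1)\bigr).$$
A base polyhedron in three variables is defined within its plane by upper and lower bounds on single coordinates. Hence $h\in\mathcal L$ by (B). Let $d$ be an argument of $h$ corresponding to $x$. Then $d_1-1\ge\max(d_2,d_3)$, and (3) is (1) with $p=\mathbf 0$, $q=d-\chi_1$, $X=\{1\}$ and $\alpha=1$.

Now choose $a\in\operatorname{dom}f$ and put $F(x)=f(a+x)$ for $x\in\mathbf Z^V$. By (3), $F\in\mathcal M[\mathbf Z]$.

Fix $p$. Let $x$ minimize $f[-p]$ over $\mathbf R^V$, and let $y$ minimize it over $a+\mathbf Z^V$. Suppose that $\|x-y\|_\infty\ge2$. Since $x(V)=y(V)$ and $n\le3$, there are $u,v$ to which (3) applies. It follows that $x-\chi_u+\chi_v$ and $y+\chi_u-\chi_v$ are again minimizers of the respective problems. Replacing either point in this way lowers $\|x-y\|_1$ by $2$. Hence every minimizer of either problem is within $\ell_\infty$-distance $2$ of a minimizer of the other.

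Finally, $\arg\min\bar F[-p]$ is the convex hull of $\arg\min F[-p]$. Take $b\in\mathbf Z^V$ with $\|a-b\|_\infty\le1/2$. The function $\bar F(\cdot-b)\in\mathcal M^{\mathbf Z}$ is within distance $5/2$ of $f$. ∎

For the lower bounds, let $V=\{1,\dots,n\}$ with $n\ge4$, and let $k\ge2$ be even. For $i=0,1$, define a convex function on $\mathbf Z$ by
$$d_i(w)=\sum_{\substack{1\le j\le k\\ j\equiv i\ (\mathrm{mod}\ 2)}}\max\{w-(2j-1)k,\ 0\}.$$
The breakpoints of $d_1$ and $d_0$ alternate. Hence $\delta=d_1-d_0$ has increments in $\{0,1\}$ and satisfies $0\le\delta\le k^2$.

Let $\tau(t)=1$ for $t\ge1$ and $\tau(t)=0$ for $t\le0$. With $w=p_1-p_3$ and $t=p_2-p_4$, put
$$g(p)=(p_1-p_2)^2+(p_3-p_4)^2+k^2t^2+d_0(w)+\tau(t)\delta(w)\tag{4}$$
at the integer points of
$$D=\{p\mid |p_1-p_4|\le k^2+1,\ |p_3-p_4|\le k^2+1,\ |p_2-p_4|\le2,\ |p_v-p_4|\le1\ (v>4)\}.$$
Put $g=+\infty$ elsewhere.

**LEMMA 3.4.** *The function $g$ is an integer-valued member of $\mathcal L[\mathbf Z]$. All gradients of $\bar g$ lie in $[-8k^2,8k^2]^V$.*

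*Proof.* The expression (4) is invariant under $p\mapsto p+\mathbf 1$. We check that it is submodular on all of $\mathbf Z^V$. The bounds on $\delta$ and its increments give
$$\Delta_1\Delta_2g\le-2+1,\qquad\Delta_3\Delta_4g\le-2+1,\qquad\Delta_2\Delta_4g\le-2k^2+k^2.$$
We have $\Delta_1\Delta_4g\le0$ and $\Delta_2\Delta_3g\le0$, because $\tau$ and $\delta$ are nondecreasing and these steps move $t$ and $w$ in opposite directions. We have $\Delta_1\Delta_3g\le0$, because $d_0$ and $d_1$ are convex. All other mixed differences vanish. Since $D$ is closed under $\wedge$, $\vee$ and translation by $\mathbf 1$, it follows that $g\in\mathcal L[\mathbf Z]$.

Along a unit step within $D$, the first two terms of (4) together change by at most $2k^2+5$. The third changes by at most $3k^2$, and the last two together by at most $k^2$. Since $6k^2+5\le8k^2$, the gradient bound follows from (C). ∎

The next lemma shows that a close even function must pay two units of slope for each of the $k$ unit breakpoints.

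**LEMMA 3.5.** *If an even function $h$ is $C$-close to $g$, then $C\ge k/8$.*

*Proof.* Suppose that $C<k/8$. The points
$$P_t(a,b)=(a,\ t,\ -b,\ 0,\dots,0)\qquad(0\le a,b\le k^2,\ \ t=\pm1)$$
lie in the interior of $D$, and $w=a+b$ at these points. For $1\le j\le k$, let $\square_{j,t}h$ be the left-hand side of (2) for $P=P_t$ and the square $(j-1)k\le a,b\le jk$. Define $\square_{j,t}g$ in the same way.

The quadratic terms of (4) do not contribute to $\square_{j,t}g$. Hence $\square_{j,1}g=k$ and $\square_{j,-1}g=0$ for odd $j$, and the two values are interchanged for even $j$.

The points $P_1(a,b)$ and $P_{-1}(a,b)$ are at distance $2$. Applying the Lipschitz bound at the four corners gives
$$|\square_{j,1}h-\square_{j,-1}h|\ge k-8C>0.\tag{5}$$

Put $z_t(j)=h'(P_t(jk,jk);\chi_1+\chi_2)$ for $0\le j\le k$. These numbers are even integers, since $h$ is polyhedral and even. By Lemma 2.4 they are nondecreasing in $j$. By (5) and Lemma 2.4, for each $j\ge1$ we have $z_t(j)>z_t(j-1)$ for at least one $t$. Therefore
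$$\sum_{t=\pm1}\bigl(z_t(k)-z_t(0)\bigr)\ge2k.\tag{6}$$

We compute the same sum for $\bar g$. By (C), its derivative in the direction $\chi_1+\chi_2$ at each of these points $p$ is $g(p+\chi_1+\chi_2)-g(p)$. This equals
$$3k^2+d_1(w+1)-d_1(w)\quad(t=1),\qquad -k^2+d_0(w+1)-d_0(w)\quad(t=-1).$$
Each expression increases by $k/2$ from $w=0$ to $w=2k^2$, so the sum for $\bar g$ is $k$.

Each of the four derivatives in (6) differs from that of $\bar g$ by at most $2C$. Thus $2k\le k+8C$, a contradiction. ∎

*Proof of Theorem 3.2.* Let $k$ be the largest even integer with $4k^2\le N$. Then $k\ge\sqrt N/4$. Let $f$ be the restriction of $(\bar g/2)^\bullet$ to $[-4k^2,4k^2]^V$.

By Lemma 3.4, $\bar g/2$ has a subgradient in this box at every point of $D$. Hence $f^\bullet=\bar g/2$ on $D$, and $f\in\mathcal M$ by (A) and (F). Lemmas 2.2 and 3.5 give $\operatorname{err}(f)\ge k/16\ge\sqrt N/64$. ∎

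*Proof of Theorem 3.3.* Let $F$ be the restriction of $\bar g^\bullet$ to the integer points of $[-8k^2,8k^2]^V$. Restriction to a box preserves the discrete exchange axiom, so $F$ is an integer-valued member of $\mathcal M[\mathbf Z]$ by (E). By (D), $\bar F$ is the restriction of $\bar g^\bullet$ to this box. As before, $\bar F^\bullet=\bar g$ on $D$.

Suppose that $f'\in\mathcal M^{\mathbf Z}$ and $\operatorname{dist}(\bar F,f'(\cdot/2))\le C$. The conjugate of $f'(\cdot/2)$ is $p\mapsto f'^\bullet(2p)$. It is even and $C$-close to $g$, so $C\ge k/8$ by Lemma 3.5. ∎

**REMARK 3.6.** Allowing a bounded error in $p$ as well does not remove the obstruction. Let $f$ be the function of Theorem 3.2, and let $C<\sqrt N/64$. For all sufficiently large $L$, the graph of $\partial(Lf)$ is at Hausdorff distance greater than $C$ from the graph of $\partial f'$ for every $f'\in\mathcal M^{\mathbf Z}$.

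To see this, suppose that $f'_L$ violates the claim for a sequence $L\to\infty$. Normalize $h_L=(f'_L/L)^\bullet$ by $h_L(\mathbf 0)=0$. Each $h_L$ is a maximum of affine functions whose slopes lie in one fixed finite subset of $\mathbf Z^V$. A subsequence therefore converges to some $h\in\mathcal L$ with integer gradients.

The errors in $p$ between $h_L$ and $f^\bullet$ are at most $C/L$. Hence $\|\nabla h-\nabla f^\bullet\|_\infty\le C$ wherever both gradients exist. Then $2h$ is even and $2C$-close to $g$, contrary to Lemma 3.5. ∎

## 4. FUNCTIONS WITH BOUNDED INTEGER SLOPES

### 4.1. Bounds on the Discretization Error

For a positive integer $R$, put
$$\mathcal M(R)=\{\bar g^\bullet\mid g\in\mathcal L[\mathbf Z],\ \operatorname{dom}g\subseteq D_R\}.$$
The values of $g$ are arbitrary reals. A member of $\mathcal M(R)$ is finite on a hyperplane $x(V)=r$, and its linear pieces have slopes in $D_R\cap\mathbf Z^V$. Its vertices need not be integral, and no bound is imposed on them.

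**THEOREM 4.1.** *Every $f\in\mathcal M(R)$ satisfies $\operatorname{err}(f)\le2nR$. The approximating discrete function can be taken integer-valued.*

The proof uses a simple rounding. For each fixed $n\ge9$, no other method improves its worst-case bound by more than a factor $O(\log^2R)$.

**THEOREM 4.2.**
(i) *If $n\ge4$ and $R\ge10$, some $f\in\mathcal M(R)$ satisfies $\operatorname{err}(f)\ge\sqrt R/64$.*
(ii) *If $n\ge9$ and $R\ge256$, some $f\in\mathcal M(R)$ satisfies*
$$\operatorname{err}(f)\ge\frac{R}{24n\,(3\lceil\log_2R\rceil+2)^2}.$$

### 4.2. Proofs

*Proof of Theorem 4.1.* Let $f=\bar g^\bullet$, and let $r$ be the constant in (LF2) for $g$. Fix $v_0\in V$, and put
$$Q(p)=\sum_{\{u,v\}\subseteq V}(p(u)-p(v))^2-(r-\lfloor r\rfloor)\,p(v_0),\qquad h=\lfloor g+Q\rfloor.$$
Then $h$ satisfies (LF2) on $\mathbf Z^V$ with the constant $\lfloor r\rfloor$. For incomparable integer vectors $p,q$,
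$$Q(p)+Q(q)-Q(p\wedge q)-Q(p\vee q)=2\,\|p-p\wedge q\|_1\,\|q-p\wedge q\|_1\ge2.$$
Rounding lowers the sum of the values at $p$ and $q$ by less than $2$, and it raises no value. Hence $h\in\mathcal L[\mathbf Z]$. By (C) and (E), $\bar h^\bullet\in\mathcal M^{\mathbf Z}$ is the closure of an integer-valued function.

On $\operatorname{dom}g$ write $h-g=Q+\varepsilon$ with $-1<\varepsilon\le0$, and extend $\varepsilon$ by zero. Along a unit step in $D_R$, the function $Q+\varepsilon$ changes by at most $(n-1)(2R-1)+2\le2nR$. Its interpolation on alcoves is thus $2nR$-Lipschitz on $D_R$, and it agrees with $\bar h-\bar g$ on $\operatorname{dom}\bar g$. Lemma 2.1 completes the proof. ∎

*Proof of Theorem 4.2 (i).* Let $k$ be the largest even integer with $2k^2+2\le R$, so that $k\ge\sqrt R/4$. For the function (4) we have $(\bar g/2)^\bullet\in\mathcal M(R)$. Apply Lemmas 2.2 and 3.5. ∎

For part (ii), put $k=\lceil\log_2R\rceil$ and $m=3k+2$. Let $c(0),\dots,c(m-1)$ be the following vectors of $\mathbf Z^3$:
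$$O=(0,0,0),\qquad A_j=(2^j,0,0)\quad(0\le j\le k),$$
$$B_j=(2^j,2^j,0),\qquad C_j=(2^{j+1},2^j,0)\quad(0\le j<k).$$

**LEMMA 4.3.** *Let $c'(0),\dots,c'(m-1)\in\mathbf R^3$. Suppose that whenever two components of $c(i)-c(j)$ are equal, the same two components of $c'(i)-c'(j)$ are equal. Let $O'$ and $A'_j$ be the vectors corresponding to $O$ and $A_j$, and let $s_j$ be the first component of $A'_j-O'$ minus the third. Then $s_k=2^ks_0$.*

*Proof.* We may translate all vectors together and add a multiple of $(1,1,1)$ to each. So assume that $O'=0$ and that all third components vanish.

Comparison with $O$ gives $A'_j=(s_j,0,0)$. Comparison with $O$ and $A_j$ gives $B'_j=(s_j,s_j,0)$. Comparison with $B_j$ and $A_j$ gives $C'_j=(2s_j,s_j,0)$. Comparing $A_{j+1}$ with $C_j$ now gives $s_{j+1}=2s_j$. ∎

We encode this configuration in an L-convex function. For integers $u,w$, let $a(u,w)$ be the $w$th component of $c(u)$, where $u$ is read modulo $m$ and $w$ modulo $3$. Put
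$$\mu(u,v)=\min_w\{a(u,w)-a(v,w)\},\qquad \beta(u,v,w)=a(u,w)-a(v,w)-\mu(u,v)\ge0.$$

For $y=(\ell,u,v,w)\in\{0,\dots,R\}^4$, define $G_0=G_5=0$ and
$$\begin{aligned}
G_1&=\ell\,a(u,w)-K(\ell u+\ell w+uw),\\
G_2&=\ell\,\bigl(a(u,w)-a(v,w)\bigr)-K(\ell u+\ell v+\ell w+uw+vw),\\
G_3&=\ell\,\mu(u,v)-K(\ell u+\ell v+\ell w+uv),\\
G_4&=\ell\,\mu(u,v)-K(\ell u+\ell v+uv).
\end{aligned}$$
In each line, every pair of variables for which the first term can have a nonzero mixed difference also occurs in the second term. We may therefore choose the integer $K$ so large that every $G_j$ is submodular.

Extend $G_j$ to $\mathbf Z^4$ by replacing each argument with the nearest point of $[0,R]$. The extension is bounded and submodular.

Associate with $j=1,2,3,4,5$ the variables $\sigma_j=v,u,\ell,u,w$, in this order. For $j\ne3$, the difference $G_j-G_{j-1}$ does not depend on $\sigma_j$. On $\{0,\dots,R\}^4$ we also have
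$$G_3-G_2=-\ell\,\beta(u,v,w)+K(uw+vw-uv).\tag{7}$$
Thus $G_j-G_{j-1}$ is nonincreasing in $\sigma_j$ for every $j$.

Write nine of the coordinates of $p$ as $(y,t)\in\mathbf Z^4\times\mathbf Z^5$, and impose
$$t_5+1\ge t_1\ge t_2\ge t_3\ge t_4\ge t_5.\tag{8}$$
Let $t^j$ be the vector with $j$ ones followed by $5-j$ zeros. Every such $(y,t)$ has a unique expression $(y',t^j)+\lambda\mathbf 1$ with $0\le j\le4$ and $\lambda\in\mathbf Z$. Put $G(y,t)=G_j(y')$. Since $G_5=G_0=0$, the identity $G(y,t^j)=G_j(y)$ also holds for $j=5$.

Define
$$g(p)=G(y,t)+\Lambda\sum_{j=1}^5\ \sum_{i\ne\sigma_j}(y_i-t_j)^2,\tag{9}$$
where $i$ runs over the four coordinates of $y$. The effective domain of $g$ is given by (8), by $0\le y_i-t_5\le R$ for all $i$, and by $0\le p(e)-t_5\le1$ for the other $n-9$ coordinates $e$. It is contained in $D_R$.

**LEMMA 4.4.** *For a sufficiently large integer $\Lambda$, the function (9) is an integer-valued member of $\mathcal L[\mathbf Z]$.*

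*Proof.* The function is invariant under translation by $\mathbf 1$. The integer vectors $t$ satisfying (8) form a chain. Before the other bounds are imposed, the domain is therefore a product of chains, and it suffices to check unit squares.

For two coordinates of $y$, we use the submodularity of $G_j$. For $y_i$ and the step from $t^{j-1}$ to $t^j$, the mixed difference is $\Delta_i(G_j-G_{j-1})\le0$ if $i=\sigma_j$. Otherwise it is $\Delta_i(G_j-G_{j-1})-2\Lambda$, which is negative for large $\Lambda$. The other bounds define a sublattice invariant under translation by $\mathbf 1$. ∎

**LEMMA 4.5.** *Let $R\ge256$. If an even function $h$ is $C$-close to the function (9), then $C\ge R/(12nm^2)$.*

*Proof.* Let $R_0$ be the largest multiple of $6m$ not exceeding $R$. Since $R\ge6m$, we have $R_0\ge R/2$. It suffices to derive a contradiction from
$$C<R_0/(6nm^2).\tag{10}$$

[Sample points] Choose distinct numbers $\theta_i\in(0,1/2)$, one for each coordinate of $y$, and choose $1/2>t_1>\dots>t_4>t_5=0$. Give the other $n-9$ coordinates values in $(0,1)$. For $y\in\{1,\dots,R_0\}^4$, let $P(y)$ be the point with these values and with first nine coordinates $(y-\theta,t)$.

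For a generic choice, every $P(y)$ is interior to an alcove in $\operatorname{dom}\bar g$, and $h$ is differentiable at every $P(y)$. Put
$$\xi(y)=\nabla\bar g(P(y)),\qquad x(y)=\nabla h(P(y))\in2\mathbf Z^V.$$
Then $\|x(y)-\xi(y)\|_\infty\le C$. By (LF2), the sum of the components of $x(y)$ is constant. By (LF1), the component $x_e(y)$ is nonincreasing in $y_i$ whenever $e\ne i$.

In the first nine coordinates, the vertices of the alcove containing $P(y)$ lead from $(y-\mathbf 1,t^0)$ to $(y,t^0)$, and then through $(y,t^1),\dots,(y,t^5)$. By (C), the $y_i$-component of $\xi(y)$ depends only on $y_i$. Its $t_j$-component is
$$\xi_{t_j}(y)=G_j(y)-G_{j-1}(y)+\Lambda\sum_{i\ne\sigma_j}(1-2y_i),$$
and its remaining components vanish.

Consequently, for each coordinate $e\ne t_3$ we can choose $\sigma(e)\in\{u,v,w\}$, different from $e$, on which $\xi_e$ does not depend. For $e=t_3$, (7) gives
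$$\xi_{t_3}(\ell,u,v,w)-\xi_{t_3}(\ell+1,u,v,w)=\beta(u,v,w).\tag{11}$$

[A box with exact identities] For $e\ne t_3$, call every line of the grid $\{1,\dots,R_0\}^4$ in direction $\sigma(e)$ an *$e$-line*. A *$t_3$-line* is a line in direction $\ell$ with $\beta(u,v,w)=0$.

On an $e$-line, $x_e$ is monotone, takes even values, and stays within $C$ of a constant. It therefore changes at no more than $C$ unit steps. Call these steps *bad*. Altogether there are at most $nCR_0^3$ bad steps.

Partition the grid into $R_0^4/(6m^2)$ boxes of size $2\times m\times m\times3$. By (10), some box contains no bad step. Let $\ell,\ell+1$ be the two values of its first coordinate. Identify its values of $u,v$ with their residues modulo $m$, and its values of $w$ with their residues $1,2,3$ modulo $3$. Put
$$\beta'(u,v,w)=x_{t_3}(\ell,u,v,w)-x_{t_3}(\ell+1,u,v,w).$$
Then $|\beta'-\beta|\le2C$ by (11), and $\beta'=0$ wherever $\beta=0$.

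Within the box, each $x_e$ with $e\ne t_3$ is independent of one of $u,v,w$. Since the components of $x$ have constant sum, we obtain
$$\beta'(u,v,w)=H_1(u,w)-H_2(v,w)+H_3(u,v),\tag{12}$$
where $H_1,H_2,H_3$ take even integer values.

[Divisibility] Put $c'(u)=H_1(u,\cdot)\in2\mathbf Z^3$. Since $\beta(u,u,\cdot)=0$, we have $\beta'(u,u,\cdot)=0$. By (12), $H_2(u,\cdot)$ differs from $c'(u)$ by a multiple of $(1,1,1)$. Hence
$$\beta'(u,v,\cdot)\equiv c'(u)-c'(v)\pmod{\mathbf R(1,1,1)}.\tag{13}$$

Suppose that two components of $c(u)-c(v)$ are equal. After interchanging $u$ and $v$ if necessary, both are minimum components. Then $\beta(u,v,\cdot)$ vanishes at both, and so does $\beta'(u,v,\cdot)$. By (13), the hypothesis of Lemma 4.3 holds.

Let $u$ and $v$ be the indices of $A_k$ and $O$. Lemma 4.3 and (13) give
$$\beta'(u,v,1)-\beta'(u,v,3)=2^ks_0\in2^{k+1}\mathbf Z,$$
whereas $\beta(u,v,1)-\beta(u,v,3)=2^k$. Therefore $4C\ge2^k\ge R$, contrary to (10). ∎

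*Proof of Theorem 4.2 (ii).* With $g$ as in Lemma 4.4, take $f=(\bar g/2)^\bullet\in\mathcal M(R)$. Apply Lemmas 2.2 and 4.5. ∎

**REMARK 4.6.** For each fixed $n\ge9$, the worst error over $\mathcal M(R)$ is $R^{1-o(1)}$. For $4\le n\le8$, we have shown only that it lies between constant multiples of $\sqrt R$ and $R$. For $n\ge4$ and domains in $[-N,N]^V$ with $N\ge16$, it lies between $\sqrt N/64$ and the trivial bound $N$. We leave open whether $\sqrt N$ is the true order.
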